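# When Responsibility Escapes State Explosion: Two Dichotomies for Bounded-Horizon Transition Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward responsibility explains a counterexample to a safety property by giving each state a power index, such as the Shapley or Banzhaf value. In the pessimistic version, the index averages the outcomes of two-player games, one for each set of states. For a system given by a program, solving just one of these games is PSPACE-hard.

We show that the average can be much easier than its terms. We consider systems given by a circuit and a unary bound on the length of loop-free paths, and any fixed, efficiently samplable power index. If every state has at most two successors, Banzhaf responsibility can be estimated to additive error in randomised polynomial time. For every other index the problem is NP-hard, but a SAT oracle suffices. With this oracle, one can also draw a state with probability equal to its Shapley responsibility, up to exponentially small error.

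For acyclic systems with arbitrary branching, a #P oracle yields polynomially many bits of the Banzhaf value and of its mixtures with two degenerate indices. Every other index is PSPACE-hard to estimate within a constant. For the Shapley value, this holds already with three successors per state.

## 1 Introduction

A counterexample shows that a system can fail, but not which of its choices matter. Mascle et al. (2021) measure this with the Shapley value. A coalition of states wins if it can enforce the specification against all other states, and a state is responsible to the extent that it turns losing coalitions into winning ones. Baier et al. (2024) adapt this *forward* notion to a given counterexample and to general power indices. Their *optimistic* backward responsibility is easy to compute, but gives all responsible states the same value. Their *pessimistic* version ranks the states, and it is the subject of this paper.

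The main obstacle to using it is size. Models are written as programs, and a program with $b$ bits of memory can have $2^b$ states. The exact algorithm of Baier et al. then inspects doubly exponentially many coalitions. Their stochastic algorithm inspects few, but solves a game on the whole state space for each. Bounding the length of executions puts the search for counterexamples in NP, but the games stay PSPACE-hard, since they include the evaluation of quantified Boolean formulas. It therefore appears that explaining a failure must be far harder than finding it.

To see why this need not be so, take the railway network of Baier et al. Switch $s_1$ sends a train to switch $s_2$ or $s_3$, and each of these sends it to the destination ✓ or to an accident ✗. In the forward view, a coalition wins if it contains at least two switches, so each switch has Banzhaf value $1/2$. Now set the switches at random and ask whether throwing one of them changes the fate of the train. For each switch, this also happens with probability $1/2$. The second experiment has no opponent and follows only two runs. We determine how far this observation extends.

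**Main Contributions:** We classify pessimistic responsibility for systems given by a circuit and a unary bound on the length of loop-free paths. Errors are additive, and the algorithms assume an efficiently samplable index.

- For systems with at most two successors per state, cycles allowed, Banzhaf responsibility can be estimated by simulation, with a number of steps that depends on the path bound and not on the number of states. For every other index, estimation is equivalent to SAT under randomised Turing reductions. A SAT oracle also suffices to sample from the Shapley distribution (Theorem 8).
- For acyclic systems with arbitrary branching, the Banzhaf value reduces to counting paths modulo two. Apart from its mixtures with two degenerate indices, every index is PSPACE-hard to estimate (Theorem 9).

In particular, the cost of Shapley responsibility jumps from that of bounded model checking to PSPACE-hardness between two and three successors.

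**Other Related Work:** For explicitly given systems, exact computation is #P-hard (Mascle et al. 2021; Baier et al. 2024). Baier et al. (2025) treat further objectives and give a refinement algorithm for models with few responsible states. Bahmani et al. (2026) study explicit games with randomly owned vertices and estimate the winning probability by sampling. Baier, Funke and Majumdar (2021) relate forward and backward responsibility of coalitions in game trees.

Several of our tools have precedents. Replacing random thresholds by random edges is the live-edge method of Kempe, Kleinberg and Tardos (2003), which covers the forward Banzhaf case of Theorem 4. The underlying exchange argument is familiar from unique sink orientations (Szabó and Welzl 2001). Lemma 12 is the linear representation of the threshold voter model (Cox and Durrett 1991), transferred to acyclic games. Replacing a random oracle by a generator for constant-depth circuits goes back to Nisan and Wigderson (1994). Our lower bounds use amplification in the style of Moore and Shannon (1956). Machta et al. (2011) study circuits with random gates, but their wiring is random as well.

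## 2 Preliminaries

*Transition systems.* A transition system is a tuple $(S,\to,s_0,\mathit{Bad})$ in which $S$ is finite and every state has a successor. A *sink* is a state whose only successor is itself. Without loss of generality, bad states are sinks. The other sinks are *good*. The system is *acyclic* if its only cycles are the loops at sinks. It has *branching* $d$ if every state has at most $d$ successors, and it is *binary* if $d=2$. It has *horizon* $H$ if every loop-free path has at most $H$ states. A step counter, as in bounded model checking (Biere et al. 1999), provides both acyclicity and a horizon.

A *counterexample* is a loop-free path $\rho=\rho_0\dots\rho_k$, $k\ge1$, from $s_0$ to a bad state. The states $\rho_0,\dots,\rho_{k-1}$ are *engraved* and all others are *free*. In a binary system, the successors of $s$ are written $s^0,s^1$ (possibly equal), with $\rho_i^0=\rho_{i+1}$.

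*Games.* Player *Safe* tries to avoid $\mathit{Bad}$ and player *Reach* tries to reach it. The winner always has a positional winning strategy. In the game of a coalition $C\subseteq S$, *Safe* moves in $C$, *Reach* moves in the free states outside $C$, and the engraved states outside $C$ follow $\rho$. We put $v(C)=1$ if *Safe* wins from $s_0$, and $v(C)=0$ otherwise. This is the pessimistic cooperative game of Baier et al. (2024). The forward game is obtained by declaring all states free.

*General power indices.* Let $C$ contain each state independently with probability $p$. For a probability measure $\mu$ on $[0,1]$, define
$$I_p(s)=\mathbb E\big[v(C\cup\{s\})-v(C\setminus\{s\})\big],\qquad \mathcal R_\mu(s)=\int I_p(s)\,d\mu(p).$$
By a *power index* we mean some $\mathcal R_\mu$. These are exactly the general power indices with non-negative weights that are defined for all numbers of players and are unaffected by adding null players (Dubey, Neyman and Weber 1981). The uniform measure gives the Shapley value $\mathcal S$ (Owen 1972), and the point mass at $1/2$ gives the Banzhaf value $\mathcal B$. The two degenerate indices are $I_0$ and $I_1$. Coupling the coalitions shows that $|I_p(s)-I_{p'}(s)|\le|S|\,|p-p'|$.

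We call $\mu$ *efficiently samplable* if, in time polynomial in $\ell$, one can use fair bits to draw a multiple $p'\in[0,1]$ of $2^{-\ell}$ that can be coupled with $p\sim\mu$ so that $\mathbb E|p-p'|\le2^{-\ell}$. This holds for $\mathcal S$ and $\mathcal B$.

*Succinct instances.* States are $b$-bit strings. An instance consists of $s_0$, a counterexample, a promised horizon $H$ in unary, and a Boolean circuit that lists the successors of a state and tells whether it is bad.

*Tools.* We use the following results. Recall that ⊕P asks whether an NP machine has an odd number of accepting runs.

- **(T1)** For every fixed depth, a $\kappa$-wise independent distribution on the input bits gives each AND/OR/NOT circuit of that depth and size $Z$ the same acceptance probability as the uniform distribution, up to $\varepsilon$, for some $\kappa=\operatorname{polylog}(Z/\varepsilon)$ (Braverman 2010).
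- **(T2)** From $O(\log(Z/\delta))$ fair bits one can generate $Z$ bits such that every non-empty sum $\Sigma$ of them over $\mathbb F_2$ satisfies $|\mathbb E(-1)^\Sigma|\le\delta$. Each bit is computable in time $\operatorname{polylog}(Z/\delta)$ (Alon et al. 1992).
- **(T3)** We have $\mathrm{NP}\subseteq\mathrm{BPP}^{\oplus\mathrm P}$ (Valiant and Vazirani 1986) and $\oplus\mathrm P^{\oplus\mathrm P}=\oplus\mathrm P$ (Papadimitriou and Zachos 1983). The strings of a given length that satisfy a predicate in ⊕P or in the polynomial hierarchy can be counted in polynomial time with a #P oracle (Toda 1991).

## 3 Responsibility Without an Opponent

In this section, the system is binary. We replace the games of the coalitions by simpler games that give the same responsibility.

**Definition 1 (Modes).** An *assignment* $M$ gives each state one of the modes *Safe*, *Reach*, $0$, $1$. A state $s$ of mode $j\in\{0,1\}$ always moves to $s^j$. In the other states, the named player moves. Let $\operatorname{val}(M)\in\{0,1\}$ indicate whether *Safe* wins, and let $M[s\mapsto a]$ be $M$ with the mode of $s$ set to $a$.

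A free state $s$ is *critical* in $M$ if $\operatorname{val}(M[s\mapsto0])\ne\operatorname{val}(M[s\mapsto1])$. An engraved state $s$ is critical if $\operatorname{val}(M[s\mapsto0])\ne\operatorname{val}(M[s\mapsto\mathit{Safe}])$.

**Lemma 2.** For all $M$ and $s$,
$$\operatorname{val}(M[s\mapsto\mathit{Safe}])=\max_{j\in\{0,1\}}\operatorname{val}(M[s\mapsto j]),\qquad \operatorname{val}(M[s\mapsto\mathit{Reach}])=\min_{j\in\{0,1\}}\operatorname{val}(M[s\mapsto j]).$$

*Proof.* If the owner of $s$ wins, then a positional winning strategy picks some $s^j$ and also wins $M[s\mapsto j]$. Conversely, the owner can imitate either fixed mode. ∎

The following process hands the system over from *Reach* to *Safe* in such a way that the two players never own free states at the same time.

**Definition 3 (Handover process).** Each state $s$ receives an independent uniform *label* $(\sigma_s,u_s)\in\{0,1\}\times[0,1)$. At time $p\in[0,1]$, a free state has mode
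$$M_p(s)=\begin{cases}\mathit{Reach}&\text{if }p\le u_s/2,\\ \mathit{Safe}&\text{if }p\ge1-u_s/2,\\ \sigma_s&\text{otherwise.}\end{cases}$$
An engraved state has mode *Safe* if $p>u_s$, and mode $0$ otherwise.

By Lemma 2, $\operatorname{val}(M_p)$ is non-decreasing in $p$ for all labels. It starts at $v(\varnothing)$ and ends at $v(S)$. If these differ, then almost surely a single change of mode causes the jump. We call the state that changes the *pivot*.

**Theorem 4 (Characterisation of pessimistic responsibility).** In a binary system, in both the backward and the forward view:

1. $I_p(s)=\Pr[s\text{ is critical in }M_p]$ for all $s$ and $p$.
2. If $v(\varnothing)\ne v(S)$, then $\mathcal S(s)=\Pr[s\text{ is the pivot}]$.

*Proof.* (1) A free state $t$ has mode *Safe* with probability $\max(2p-1,0)$, mode *Reach* with probability $\max(1-2p,0)$, and each fixed mode with probability $\min(p,1-p)$. Fix the modes of all other states. By Lemma 2, the values for the modes $0$ and $1$ of $t$ have the same sum as those for *Safe* and *Reach*. The expected value is therefore unchanged if $t$ instead has mode *Safe* with probability $p$ and *Reach* otherwise.

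Make this replacement for each free $t\neq s$ in turn. The states other than $s$ then have the modes given by a random coalition. For free $s$, we obtain
$$I_p(s)=\mathbb E\big[\operatorname{val}(M_p[s\mapsto\mathit{Safe}])-\operatorname{val}(M_p[s\mapsto\mathit{Reach}])\big].$$
For engraved $s$, the same holds with $0$ in place of *Reach*. By Lemma 2, the difference is in both cases the indicator that $s$ is critical.

(2) An engraved state changes mode at a uniform time that is independent of the other labels. It is thus the pivot with probability $\int_0^1I_p(s)\,dp$.

The first change of a free state has density $2$ on $[0,1/2)$. If it happens at time $p$, it raises the value by $\operatorname{val}(M_p[s\mapsto\sigma_s])-\operatorname{val}(M_p[s\mapsto\mathit{Reach}])$. This is $1$ exactly if $s$ is critical and $\sigma_s$ is its winning choice, which has probability $I_p(s)/2$. The second change has density $2$ on $(1/2,1]$. It raises the value exactly if $s$ is critical and $\sigma_s$ is its losing choice, again with probability $I_p(s)/2$. The total is $\int_0^1I_p(s)\,dp=\mathcal S(s)$. ∎

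The games $M_p$ can be solved by searching for paths. A path *respects* $M$ if it starts in $s_0$ and obeys the fixed modes. A *lasso* is a loop-free path followed by a transition to one of its own states.

**Lemma 5.** Suppose that every engraved state has mode *Safe* or $0$ in $M$. Let $M^i$ be obtained from $M$ by giving $\rho_i$ mode $1$ and all other engraved states mode $0$.

1. If no state has mode *Reach*, then $\operatorname{val}(M)=1$ if and only if some lasso respects $M$ and avoids $\mathit{Bad}$.
2. If no free state has mode *Safe*, then $\operatorname{val}(M)=1$ if and only if there is an $i<k$ such that $M(\rho_i)=\mathit{Safe}$ and no loop-free path respecting $M^i$ reaches $\mathit{Bad}$.

*Proof.* In (1), *Safe* makes all choices. In (2), the condition describes a winning strategy, so it is sufficient.

For necessity, we adapt the argument that Baier et al. (2024) use in the optimistic case. Let $W$ be the winning region of *Safe*, and let $i$ be maximal with $\rho_i\in W$. Then $i<k$ and $\rho_{i+1}\notin W$, so $M(\rho_i)=\mathit{Safe}$ and $\rho_i^1\in W$. All $\rho_j$ with $j<i$ lie in $W$, because *Safe* can follow $\rho$ to $\rho_i$. She controls no free state, so every permitted move from a free state in $W$ stays in $W$. Hence no path respecting $M^i$ leaves $W$. ∎

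Case (1) applies to $M_p$ for $p\ge1/2$ and case (2) for $p\le1/2$. This remains true after the changes of mode in the definition of a critical state. Each of these values is therefore determined by at most $k$ *path queries*, each asking for a path with at most $H$ transitions.

Theorem 4 also has two consequences for forward responsibility. For $\sigma\in\{0,1\}^S$, let $w_\sigma(C)=1$ if $\operatorname{val}(\sigma)$ can be changed by altering $\sigma$ only on $C$, and let $w_\sigma(C)=0$ otherwise. This corresponds to the causal backward responsibility of Baier, Funke and Majumdar (2021).

**Corollary 6.** In a binary system:

1. The forward Shapley responsibility of $s$ is the expected Shapley value of $s$ in $w_\sigma$, for uniform $\sigma$.
2. If the system is acyclic and given explicitly, forward Banzhaf responsibility can be computed exactly in polynomial time.

*Proof.* (1) If all runs have the same outcome, both sides are $0$. Otherwise, condition on $M_{1/2}=\sigma$. If $\operatorname{val}(\sigma)=0$, let time run forwards, and if $\operatorname{val}(\sigma)=1$, let it run backwards. The states pass to the losing player in uniformly random order. The pivot is the first state with which that player's set wins $w_\sigma$, so its law is the Shapley value of $w_\sigma$.

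(2) A state $s$ is critical in $\sigma$ if and only if the run visits $s$ and the runs from $s^0$ and $s^1$ have different outcomes. By acyclicity, these events are independent. The first has the probability that a uniform random walk visits $s$. Let $\Delta(x,y)$ be the probability that the runs from $x$ and $y$ have different outcomes. It is known if $x=y$ or if both are sinks. Otherwise, let $x$ be the earlier of the two in a topological order that puts the sinks last. The run from $y$ avoids $x$, so $\Delta(x,y)=(\Delta(x^0,y)+\Delta(x^1,y))/2$. Both probabilities follow by dynamic programming on numbers with $O(|S|)$ bits. ∎

**Example 7.** In the railway network, let $s_1$ point to $s_2$. The Shapley values of $s_1,s_2,s_3$ in $w_\sigma$ are $(\frac12,\frac12,0)$ if $s_2$ and $s_3$ are set differently, and $(\frac16,\frac23,\frac16)$ if they are set alike. Averaging these with their mirror images gives the forward values $(\frac13,\frac13,\frac13)$.

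## 4 Algorithms

We study three problems for a fixed $\mu$. Each takes a succinct instance and the further input listed here.

**Estimation Problem**
Input: a state $s$, and $1/\varepsilon$ in unary.
Output: a number that is within $\varepsilon$ of $\mathcal R_\mu(s)$ with probability at least $2/3$.

**Computation Problem**
Input: a state $s$, and $m$ in unary.
Output: a number within $2^{-m}$ of $\mathcal R_\mu(s)$.

**Shapley Sampling Problem**
Input: $m$ in unary, with the promise that some run avoids $\mathit{Bad}$.
Output: a random string whose law is within total variation distance $2^{-m}$ of $(\mathcal S(s))_{s\in S}$.

Sampling matters because individual values in a large system may be tiny. From $O(\varepsilon^{-2})$ samples, one can estimate the total responsibility of any recognisable set of states, such as those at a given line of the program.

**Theorem 8 (Binary systems).** Let $\mu$ be efficiently samplable. On succinct binary instances:

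1. For the Banzhaf value, estimation takes randomised polynomial time.
2. For every other $\mu$, estimation is NP-hard, and it takes randomised polynomial time with an NP oracle.
3. Shapley sampling takes randomised polynomial time with an NP oracle.
4. Computation takes polynomial time with a #P oracle. For the Banzhaf value, it is #P-hard.

**Theorem 9 (Acyclic systems).** Let $\mu$ be efficiently samplable. On succinct acyclic instances with arbitrary branching:

1. If $\mu(\{0,\frac12,1\})=1$, estimation takes randomised polynomial time with a ⊕P oracle, and computation takes polynomial time with a #P oracle. Estimation is NP-hard for branching $3$.
2. Otherwise, estimation is PSPACE-hard for some fixed $\varepsilon$ and some fixed branching. For the Shapley value, branching $3$ suffices.

| | Banzhaf | Shapley |
|---|---|---|
| binary | randomised polynomial time | NP-hard; NP oracle suffices |
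| acyclic, branching $\ge3$ | NP-hard; ⊕P oracle suffices | PSPACE-hard |

*Table 1: The estimation problem on succinct instances with a unary horizon.*

This section proves the upper bounds, and Section 5 proves the lower bounds.

### 4.1 Banzhaf Responsibility by Simulation

**Proposition 10.** In a binary system, $O(k^2H^2)$ evaluations of the circuit suffice to draw a set of at most $kH$ states that contains each state $s$ with probability exactly $\mathcal B(s)$.

*Proof.* We output the critical states of $M=M_{1/2}$, which is correct by Theorem 4. All free states have fixed modes, so each $M^i$ determines a single lasso with at most $H$ states, including $\rho_i$. By Lemma 5(2), $\operatorname{val}(M)$ is determined by the modes on these $k$ lassos. No other state can be critical. We simulate the lassos and test each of their states by changing its mode and simulating again. The mode of a state is drawn when it is first needed and is then stored. ∎

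Averaging over $O(\varepsilon^{-2})$ draws proves Theorem 8(1).

### 4.2 General Power Indices by Bounded Model Checking

For $p\ne1/2$, a path query may depend on exponentially many labels, and these cannot be passed to a SAT solver. We generate the labels with a small circuit instead.

**Proposition 11.** The upper bounds in Theorem 8(2)–(4) hold. One Shapley sample needs $O(k(b+m))$ oracle calls.

*Proof.* Put $\ell=2b+m+3$ and $N=2^\ell$. We label all $b$-bit strings and treat those that are not states as free. At the times $j/N$, the mode of $s$ depends only on the $\ell+1$ bits of $(\sigma_s,\lfloor Nu_s\rfloor)$.

*The sampler.* Use binary search to find the unique $j$ with $\operatorname{val}(M_{(j-1)/N})=0$ and $\operatorname{val}(M_{j/N})=1$. Output the least string whose mode differs between these two times.

With independent labels, the output is the pivot unless two strings change mode in the same grid interval. Each string changes at most twice, and it changes in a given interval with probability at most $2/N$. The probability of failure is therefore at most $\binom{2^b}{2}\cdot4/N\le2^{-m-2}$.

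*Small labels.* Now draw a uniform polynomial $f$ of degree less than $\kappa$ over $\mathbb F_{2^{\ell+1}}$, view strings as field elements, and let $f(s)$ supply the label bits of $s$. These bits are $\kappa$-wise independent. For polynomial $\kappa$, modes are computable in polynomial time, so path queries are in NP. The sampler makes at most $k\ell$ path queries, and $b$ further NP queries to find the least string.

It remains to choose $\kappa$. Fix any $A\subseteq\{0,1\}^b$, and regard the event that the output lies in $A$ as a function of all label bits.

- The statement that a given string has a given mode at time $j/N$ is a DNF with at most $2N$ terms.
- A path query is a disjunction, over at most $2^{H+1}$ paths, of conjunctions of such statements and their negations. By Lemma 5, $\operatorname{val}(M_{j/N})$ therefore has a circuit of constant depth.
- The output lies in $A$ if and only if, for some $j$ and some $s\in A$, the value jumps in step $j$, the mode of $s$ changes in step $j$, and that of no smaller string does.

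The event thus has a circuit of constant depth and size $2^{O(H+\ell)}$, with bounds independent of $A$. By (T1), some $\kappa$ polynomial in $H+\ell$ preserves its probability up to $2^{-m-2}$. Since this holds for every $A$, the total variation distance from the Shapley distribution is at most $2^{-m-1}$.

*Other indices.* Draw $f$ and a grid point $p'$ from the sampler for $\mu$, and test whether $s$ is critical in $M_{p'}$. For each $p'$, this test has a circuit with the same bounds. By (T1), Theorem 4 and the Lipschitz bound on $I_p$, it succeeds with probability within $2^{-m-2}+2^{b-\ell}\le2^{-m}$ of $\mathcal R_\mu(s)$. The test is a $\mathrm P^{\mathrm{NP}}$ predicate of polynomially many fair bits. Repeating it solves the estimation problem, and counting its accepting strings with (T3) solves the computation problem. ∎

### 4.3 Banzhaf Responsibility for Arbitrary Branching

Now let the system be acyclic with branching $d$. Call a state *inner* if it is neither engraved nor a sink. Given $C$, put $y_t=1$ for good sinks and $y_t=0$ for bad and engraved states. For an inner state $t$, let $y_t$ be the disjunction of its successors' values if $t\in C$, and their conjunction otherwise. Thus $y_t=1$ if and only if *Safe* can force a good sink from $t$ without meeting $\rho$.

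For uniform $C$, this alternation can be replaced by linear algebra. Put $x_t=y_t$ if $t$ is not inner. For an inner state $t$ with successors $t_1,\dots,t_a$, put
$$x_t=x_{t_1}+\sum_{j=2}^{a}\alpha_{t,j}\,(x_{t_j}+x_{t_1})\quad\text{over }\mathbb F_2.\tag{1}$$

**Lemma 12.** If $C$ and the bits $\alpha_{t,j}$ are uniform, then the vectors $x$ and $y$ have the same law.

*Proof.* Reveal the values in reverse topological order. If the successors of $t$ agree, both rules copy their common value. Otherwise, both produce a fair bit that is independent of everything revealed so far. ∎

**Proposition 13.** The upper bounds in Theorem 9(1) hold.

*Proof.* We first treat the Banzhaf value.

*Reduction to a few coordinates.* Call an engraved state an *exit* if it has a successor $t$ with $y_t=1$. Then $v(C)=1$ if and only if $C$ contains an exit. An exit in $C$ clearly suffices. Conversely, let $\rho_i$ be the last state of $\rho$ in the winning region of *Safe*. It belongs to $C$. A winning strategy from it avoids the later states of $\rho$ by maximality, and does not return to the others by acyclicity. So $\rho_i$ is an exit.

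Let $e$ be the number of exits. The vector $y$ does not depend on which engraved states lie in $C$. We claim that $\mathcal B(s)=\mathbb E\,\Phi(y)$ for uniform $C$, where
$$\Phi(y)=\begin{cases}2^{1-e}&\text{if }s\text{ is an exit},\\ 2(1-2^{-e})(2y_s-1)&\text{if }s\text{ is inner and its successors disagree},\\ 0&\text{otherwise.}\end{cases}$$
Sinks have responsibility $0$. An engraved state makes a difference exactly if it is an exit and no other exit lies in $C$. For inner $s$, write $\mathcal B(s)=2\,\mathbb E[v(C)\chi]$, where $\chi=1$ if $s\in C$ and $\chi=-1$ otherwise. If the successors of $s$ agree, then $v(C)$ does not depend on $\chi$ and the contribution vanishes. If they disagree, then $\chi=2y_s-1$, and averaging over the engraved states replaces $v(C)$ by $1-2^{-e}$. This proves the claim.

We have $|\Phi|\le2$, and $\Phi$ reads a known set $T$ of at most $(k+1)d+1$ coordinates. By Lemma 12, $\mathcal B(s)=\mathbb E\,\Phi(x)$.

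*Reduction to a few random bits.* Equation (1) gives each transition from $t$ a coefficient that is affine in the bits $\alpha_{t,j}$. Expanding it shows that $x_t$ is the sum, over all paths from $t$ through inner states to a good sink, of the product of their coefficients.

Let the *height* of an inner state be the number of states on a longest path of inner states that starts in it. Each path in the sum meets each height at most once. Hence every sum of coordinates of $x$ is affine in the bits of one height when all other bits are fixed.

Generate the bits of each height from an independent seed by (T2), with $Z=d2^b$. Replacing the heights one at a time changes $\mathbb E(-1)^{\sum_{t\in U}x_t}$ by at most $H\delta$ in total, for each $U\subseteq T$. By Fourier inversion, each value of $(x_t)_{t\in T}$ changes its probability by at most $H\delta$. So $\mathbb E\,\Phi(x)$ changes by at most $2^{|T|+1}H\delta$. We choose $\delta$ so that this is at most $2^{-m-1}$. The seeds then have polynomial total length.

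*Evaluation.* Heights are computable with an NP oracle. By (T3) and error reduction, a random string of polynomial length lets a ⊕P oracle compute the heights of all states correctly at once, except with probability $2^{-m-3}$. This adds at most $2^{-m-1}$ to the error. Given this string and the seeds, $x_t$ is the parity of the number of paths whose coefficients are all $1$. This is a predicate in $\oplus\mathrm P^{\oplus\mathrm P}=\oplus\mathrm P$. Sampling $\Phi(x)$ solves the estimation problem. Counting with (T3) the random strings that give each of its $O(k)$ values solves the computation problem.

*The degenerate indices.* Both can be evaluated with an NP oracle. We have $I_0(s)=1$ exactly if $s$ is engraved and has a successor from which neither $\rho$ nor $\mathit{Bad}$ is reachable. The games in $I_1(s)=v(S)-v(S\setminus\{s\})$ have only one player unless $s$ is inner. For inner $s$, the coalition $S\setminus\{s\}$ wins exactly if a path from $s_0$ to a good sink avoids $s$, or if $s$ is reachable and each of its successors can reach a good sink. Finally, we mix the three cases by drawing from the sampler for $\mu$ and rounding to $\{0,\frac12,1\}$, which errs with probability at most $4\cdot2^{-\ell}$. ∎

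## 5 Lower Bounds

A *gadget* is an acyclic system with a distinguished root. Let $z_r(X)$ be the probability that *Reach* wins the gadget $X$ if he owns each state independently with probability $r$ and *Safe* owns the others.

Add an initial state $s_0$ with transitions to the root and to a new bad sink, and let the latter transition be the counterexample. Then $I_p(s_0)=1-z_{1-p}(X)$. If the good and bad sinks of $X$ are exchanged first, then $I_p(s_0)=z_p(X)$. So let $\nu$ be either $\mu$ or its image under $p\mapsto1-p$. In both cases, it suffices to prove hardness of approximating
$$Q(X)=\int z_r(X)\,d\nu(r).$$

We fix $d\ge2$ and use three operations. Each acts on disjoint copies of its arguments.

- $\operatorname{Gate}(X_1,\dots,X_a)$ has a new root whose successors are the roots of the $X_i$. With $z_i=z_r(X_i)$, its value is $r(1-\prod_i(1-z_i))+(1-r)\prod_iz_i$. This lies between $r\max_iz_i$ and $\sum_iz_i$.
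- $\operatorname{Amp}(X)$ is the gate over $d$ copies of $X$. Its value is $g_r(z_r(X))$, where $g_r(z)=r(1-(1-z)^d)+(1-r)z^d$. This function is non-decreasing in $r$ and $z$, and $g_r(z)\le dz$.
- $\operatorname{Or}_D(X,Y)$ is a complete binary tree with $D$ levels. Every state of the lowest level has the roots of $X$ and $Y$ as its two successors. There is only one copy each of $X$ and $Y$.

If $X$ and $Y$ have the same winner, that player wins $\operatorname{Or}_D(X,Y)$. Otherwise, *Reach* wins with probability $q_D$, where $q_1=r$ and $q_{j+1}=q_j\big(1-(1-2r)(1-q_j)\big)$. For $r\le1/2$, induction gives $q_j\le1/2$ and $q_j\le(\frac12+r)^j$. For all $r$,
$$z_r(X)z_r(Y)\ \le\ z_r(\operatorname{Or}_D(X,Y))\ \le\ z_r(X)z_r(Y)+q_D.\tag{2}$$

Thus a tree gives *Safe* a reliable choice when $r<1/2$. The next lemma shows that Amp restores a small advantage of *Reach* when $r>1/d$. The two conditions can hold together exactly if $d\ge3$. Superscripts on $g_r$ and Amp denote iteration.

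**Lemma 14.** Let $1/d<r_0\le1$. There are $c\in(0,r_0)$ and $L\in\mathbb N$ such that, for all $r\ge r_0$:

1. $g_r^J(c^2)\ge c$ for all $J\ge L$.
2. If $d\ge3$, then $g_r^J(r)-g_r^J(rc)\to0$ as $J\to\infty$.

*Proof.* Since $g_{r_0}'(0)=dr_0>1$, there are $\lambda>1$ and $c\in(0,r_0)$ with $g_{r_0}(z)\ge\lambda z$ on $[0,c]$. By monotonicity, $g_r(z)\ge\lambda\min(z,c)$ for all $z$. Any $L$ with $\lambda^Lc\ge1$ gives (1).

For (2), we have
$$g_r(z)-z=z(1-z)\sum_{j=0}^{d-2}\big(r(1-z)^j-(1-r)z^j\big).$$
The sum equals $dr-1>0$ at $z=0$, and it is strictly decreasing for $d\ge3$. Let $z^*$ be its zero in $(0,1)$, or $z^*=1$ if there is none. Since $g_r$ is monotone, every orbit that starts in $(0,1)$ converges monotonically to $z^*$. This covers both starting points unless $r=1$. In that case, $z^*=1$ and the orbit of $r$ is constant. ∎

Let $\psi$ be a closed prenex quantified Boolean formula with $n$ variables. If $n=0$, let $X_\psi$ be a sink that is good exactly if $\psi$ is true. Otherwise, let $\psi_0$ and $\psi_1$ result from fixing the first variable, and put
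$$X_\psi=\begin{cases}\operatorname{Amp}^L(\operatorname{Gate}(X_{\psi_0},X_{\psi_1}))&\text{if this variable is universal},\\ \operatorname{Amp}^L(\operatorname{Or}_D(X_{\psi_0},X_{\psi_1}))&\text{if it is existential.}\end{cases}$$
A state is named by the list of nested copies that contain it and by its position in the current tree. From this name, its successors and its badness are computable in polynomial time. So $X_\psi$ has branching $d$, horizon $O(n(L+D))$, and a circuit that can be built in time polynomial in $|\psi|$ and $D$.

**Lemma 15.** Let $r_0,c,L$ be as in Lemma 14.

1. If $\psi$ is false and $r\ge r_0$, then $z_r(X_\psi)\ge c$.
2. If $\psi$ is true and $r\le r_1<1/2$, then $z_r(X_\psi)\le\eta_n:=(2d^L)^n(\frac12+r_1)^D$.
3. If $\psi$ is true and has only universal variables, then $z_r(X_\psi)=0$ for all $r$.

*Proof.* We prove (1) and (2) by induction on $n$. The case $n=0$ is immediate.

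(1) For a universal variable, one $\psi_j$ is false, so the gate has value at least $rc\ge c^2$. For an existential variable, both are false, so the tree has value at least $c^2$ by inequality (2). Lemma 14(1) completes the step.

(2) For a universal variable, both $\psi_j$ are true, so the gate has value at most $2\eta_{n-1}$. For an existential variable, one is true, so the tree has value at most $\eta_{n-1}+q_D\le2\eta_{n-1}$. Amplification multiplies this by at most $d^L$.

(3) The gadget has no bad sink. ∎

**Proposition 16.** On succinct acyclic instances, estimation with some fixed $\varepsilon$ is NP-hard for branching $3$ and every $\mu$. It is NP-hard for branching $2$ unless $\mathcal R_\mu$ is the Banzhaf value. Computation of the Banzhaf value is #P-hard for branching $2$.

*Proof.* In the first two cases, one of the two choices of $\nu$ gives $(1/d,1]$ positive measure. Choose $r_0>1/d$ with $w=\nu([r_0,1])>0$. For universal $\psi$, Lemma 15 gives $Q(X_\psi)=0$ if $\psi$ is true and $Q(X_\psi)\ge cw$ if it is false. An estimate within $cw/3$ therefore decides tautology, and hence satisfiability.

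At $r=1/2$, a gate with two arguments averages their values. Take the complete binary tree of assignments to a formula, with the satisfying assignments as bad sinks. Its value is the fraction of satisfying assignments, so $n+2$ bits determine their number. ∎

The first reduction also gives an unconditional bound. Its horizon is $O(n)$, and evaluating the circuit at one state reveals the formula on at most one assignment. Detecting a single falsifying assignment then takes $\Omega(2^n)$ evaluations. In these NP-hard cases, every algorithm that uses the system only as a simulator therefore needs $2^{\Omega(H)}$ steps.

**Proposition 17.** If $\mu$ gives $(1/d,\,1-1/d)\setminus\{1/2\}$ positive measure, then estimation with some fixed $\varepsilon$ is PSPACE-hard on succinct acyclic instances with branching $d$.

*Proof.* The assumption implies $d\ge3$. Choose $\nu$ and $1/d<r_0\le r_1<1/2$ with $w=\nu([r_0,r_1])>0$. On this interval, Lemma 15 separates true from false formulas. We must prevent larger values of $r$ from hiding the gap.

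Let ✓ be a good sink and put $Y=\operatorname{Amp}^J(\operatorname{Gate}(X_\psi,✓))$, so that $z_r(Y)=g_r^J(r\,z_r(X_\psi))$. By Lemma 14(2) and dominated convergence, there is a constant $J\ge L$ with
$$\int_{(r_1,1]}\big(g_r^J(r)-g_r^J(rc)\big)\,d\nu(r)\le\frac{cw}4.$$
Choose $D=O(n)$ with $d^J\eta_n\le cw/4$, and let $\theta=\int_{(r_1,1]}g_r^J(rc)\,d\nu(r)$.

If $\psi$ is false, then $z_r(Y)\ge g_r^J(rc)\ge c$ for all $r\ge r_0$. Hence $Q(Y)\ge\theta+cw$.

If $\psi$ is true, then $z_r(Y)\le cw/4$ for $r\le r_1$, and $z_r(Y)\le g_r^J(r)$ for $r>r_1$. Hence $Q(Y)\le\theta+cw/2$.

The constants $\theta,c,w$ do not depend on $\psi$. Comparing an estimate within $cw/5$ to a fixed rational number therefore decides $\psi$, which is a PSPACE-complete problem. ∎

If $\mu(\{0,\frac12,1\})<1$, the assumption of Proposition 17 holds for some $d$. For the uniform measure, it holds for $d=3$. This completes the proofs of Theorems 8 and 9.

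## 6 Conclusion

For binary systems with a bounded horizon, pessimistic responsibility can be estimated without constructing the state space and without solving the games that define it. Simulation suffices for the Banzhaf value and for no other index. Bounded model checking suffices for every efficiently samplable index, including the Shapley value. With a third successor, the Shapley value becomes PSPACE-hard, while the Banzhaf value of acyclic systems stays within reach of model counting.

A wide choice can always be modelled as a sequence of binary decisions. This makes our algorithms applicable, but it changes the players and hence the values. Similarly, our algorithms give the total responsibility of a set of states, which in general differs from the responsibility of that set acting as one player.

**Future Work:** We leave open whether an NP oracle suffices in Theorem 9(1), and whether that result extends to systems with cycles. Lemma 2 and Theorem 4 rely only on positional determinacy, which suggests extensions to Büchi and parity objectives. We have not implemented the algorithms. The degree $\kappa$ supplied by (T1) is a large polynomial, so it would be useful to know whether cheaper hash functions are enough.
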